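# Inverting Random Projection in the Brain: What a Cap Reveals about Its Stimulus

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the assembly model of Papadimitriou and Vempala, a set of $k$ out of $n$ neurons is copied to another brain area by a random projection followed by a *cap*, in which the $k$ most excited of $n$ neurons fire. We ask how much of the original can be recovered from the copy by an observer who knows the wiring. For a uniformly random stimulus, $\ln(n/k)\ll k\ll n$, and any connection probability $1/k\le p\le 1/2$, the answer is asymptotically *one half*. Running the same operation backwards finds half of the stimulus, and no decoder of any complexity finds more. We determine the whole transition from no recovery to almost full recovery as the sizes vary, and we count the stimuli that share a typical cap.

We then add recurrent synapses and plasticity, for polynomial $k$ and $n/k$ and polylogarithmic $pk\gg\ln n$. To an observer who knows the wiring between the two areas, a single cap reveals at most half of the stimulus, whatever the time and the plasticity. Over a bounded number of steps there is a sharp plasticity threshold. Above it, all the caps together reveal one half. Below it, one cap after the first reveals nothing to this observer, two reveal one half, and three reveal almost everything.

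**Keywords and phrases** Assemblies, random projection, $k$-winners-take-all, sparse recovery

## 1 Introduction

A brain area learns about an upstream event only through the synapses that reach it. In the fly's olfactory system these synapses are commonly modeled as random, and inhibition silences all but the most excited of the receiving cells [5]. Papadimitriou and Vempala [11] made this two-stage map, random projection and cap, the basis of a theory of computation in the mammalian brain. A stimulus $A$ of $k$ neurons fires into an area of $n$ neurons, and the $k$ neurons with the largest input form $\mathrm{cap}(A)$. With repetition, recurrence and plasticity, the cap develops into an *assembly* that stands for $A$ in later computation.

It is shown in [11] that similar stimuli have similar caps. We study the opposite direction. *Given the cap and the wiring, how much of the stimulus can be identified?* There are exactly as many possible caps as stimuli, and there is no noise, so counting alone does not rule out perfect recovery.

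**The echo.** A natural decoder sends the cap back along the same synapses and keeps the $k$ source neurons that receive the most input. We call the result the *echo*. We prove that the echo contains $(\frac12+o(1))k$ neurons of a random stimulus, and that no decoder does better (Theorem 5). This holds when $\ln(n/k)\ll k\ll n$, for all $1/k\le p\le1/2$, including sparse wiring where Gaussian tail estimates fail.

The value one half comes from double counting. The synapses from $A$ to $\mathrm{cap}(A)$ form a $k\times k$ block. Its column sums are close to the threshold for being among the top $k$ of $n$, and therefore so is its average row sum. The same threshold decides whether a source neuron enters the echo. The row sums fluctuate symmetrically around it, so half of them pass.

The optimality of the echo is less expected, since it ignores the many inequalities that the true stimulus must satisfy. The reason is that the cap has only just enough information to describe $A$. The neurons that pass the threshold with room to spare use more than their share of it, and their surplus equals, to leading order, the deficit of the others.

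The theorem also covers a cap of $\ell=\Theta(k)$ neurons out of $m$. Recovery jumps from nothing to almost everything when $\ell\ln(m/\ell)$ crosses $k\ln(n/k)$. Inside the critical window it follows the normal distribution function, and the echo is optimal throughout. Projection between two areas with equal parameters lies at the center of this window.

**Stimuli with the same cap.** For equal parameters the map is very far from injective. When $pk\gg\ln(n/k)$, a typical stimulus shares its cap with
$$\exp\Big((1+o(1))\,k\sqrt{\ln(n/k)/\pi}\Big)$$
others. Almost all of them overlap it in asymptotically half of their neurons, and almost no set of $k$ neurons is the cap of anything (Theorem 6).

**Assemblies.** With recurrent synapses and plasticity $\beta$, a repeated stimulus produces caps $A_1,A_2,\dots$. Here we assume that $k$ and $n/k$ are polynomial in $n$, and that $pk\gg\ln n$ is polylogarithmic. The observer knows the synapses between the areas but not the recurrent ones.

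No single cap reveals more than half of the stimulus, for any plasticity and at any time. This includes the final assembly when the process converges (Theorem 8). Over a bounded number of steps we find the exact answer on either side of
$$\beta^*=(\sqrt2-1)\sqrt{\frac{2\ln(n/k)}{pk}}.$$
The table gives the recoverable fraction from caps seen at fixed times $t\ge2$ (Theorems 10 and 11).

| | one cap | two caps | three or more |
|---|---|---|---|
| $\beta\ge(1+\epsilon)\beta^*$ | $1/2$ | $1/2$ | $1/2$ |
| $\beta\le(1-\epsilon)\beta^*$ | $0$ | $1/2$ | $1$ |

### Related work

Work on this map has mostly concerned what it preserves: similarity [5, 11], the approximability of smooth functions [6], class membership [3], and temporal order [4]. We know of no earlier determination of how much of the stimulus survives. Convergence at high plasticity is studied in [8, 11], and $\beta^*$ is the leading term of the sufficient condition derived in the proof of Theorem 4 of [11].

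The echo is the linear estimator of Plan, Vershynin and Yudovina [12] followed by top-$k$ selection. Mazumdar and Sangwan [9] analyze this decoder for exact recovery from generalized linear measurements, with guarantees up to constant factors.

The closest impossibility results concern the all-or-nothing phenomenon, proved for sparse regression by Reeves, Xu and Zadik [13] and for noiseless discrete channels by Niles-Weed and Zadik [10]. The latter treat independent tests with constant outcome probabilities, at sample sizes a constant factor away from the counting bound, and their positive result gives no efficient decoder. In a cap, positive outcomes are vanishingly rare, and equal areas sit exactly at the counting bound. Our results describe the inside of the critical window and show that a one-step decoder is optimal there. A normal transition profile is known when each coordinate is observed separately in independent Gaussian noise [1].

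Our impossibility proof uses a change of measure in the style of Verdú and Han [14]. The lower bound on the number of preimages uses the comparison of planted and uniform models, as in [2]. Section 4 uses the standard leave-one-out device.

## 2 Model

A source area of $n$ neurons projects to a target area of $m$ neurons. The *afferent wiring* is a matrix $G\in\{0,1\}^{n\times m}$ with independent Bernoulli($p$) entries. The stimulus $A$ is a uniformly random set of $k$ source neurons, independent of $G$. Target neuron $v$ receives input $X_v=\sum_{u\in A}G_{uv}$, and $\mathrm{cap}(A)$ consists of the $\ell$ neurons with the largest input. Ties are broken by a priority order, which in Section 3 is arbitrary and fixed.

Write $L=\ln(n/k)$ and $L'=\ln(m/\ell)$. We assume throughout that
$$L,L'\to\infty,\qquad k/L'\to\infty,\qquad \ell=\Theta(k),\qquad 1/k\le p\le 1/2. \tag{1}$$
The *balanced* case $m=n$, $\ell=k$ is that of [11].

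A *decoder* sees $G$ and some observed activity, and outputs a set $\Gamma$ of $K\ge k$ source neurons. Unless stated otherwise, $K=k$. It may be randomized and its running time is unrestricted. The *recoverable fraction* is $\phi$ if some decoder achieves $|\Gamma\cap A|/k\ge\phi-o_P(1)$ and every decoder has $|\Gamma\cap A|/k\le\phi+o_P(1)$. Here $o_P$ and $O_P$ denote orders in probability, and WHP means with probability tending to one.

For a set $S$ of target neurons, let $Y_u=\sum_{v\in S}G_{uv}$. The *echo* of $S$ consists of the $K$ source neurons with the largest $Y_u$.

In Section 4 the target area also has *recurrent wiring* $W$, with an independent Bernoulli($p$) entry for every ordered pair of its neurons. The priority order is then uniformly random. The stimulus fires at every step, and $A_0=\emptyset$. The cap $A_t$ consists of the $k$ neurons with the largest weighted input from $A$ and $A_{t-1}$. All weights start at one. After step $t$, the weights of the synapses from $A\cup A_{t-1}$ to $A_t$ are multiplied by $1+\beta$.

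We write $\Phi$ for the standard normal distribution function, and $a^+=\max(a,0)$, $a^-=(-a)^+$. For $0<q<1$ put
$$\theta(q)=\ln\frac{q(1-p)}{p(1-q)},\qquad \Lambda(q)=\ln\big(1-p+pe^{\theta(q)}\big),\qquad D(q)=q\theta(q)-\Lambda(q).$$
Thus $D(q)$ is the relative entropy of Bernoulli($q$) with respect to Bernoulli($p$). We extend it to $q\in\{0,1\}$ by continuity.

## 3 The Inverse of a Projection

We begin with four lemmas, stated generally enough to serve in the next section as well. The first locates the threshold of a cap.

▶ **Lemma 1** (Binomial tail). *Let $Z\sim\mathrm{Bin}(N,p)$ and $p<q\le2/3$. Put $h=Nq$, $\lambda=ND(q)$, $\theta=\theta(q)$, and suppose that $h,\lambda\to\infty$. Then:*

*(a) $\sqrt{2\lambda}\le\theta\sqrt h=o(\lambda)$.*

*(b) $\mathsf E(Z-h)^+\le e^{-\lambda}/\theta=o(e^{-\lambda}\sqrt h)$.*

*(c) For fixed $\epsilon>0$, $\Pr(Z\ge h-\epsilon\sqrt h)\ge e^{-\lambda+\Omega(\sqrt\lambda)}$.*

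**Proof.** Let $q_s=pe^s/(1-p+pe^s)$. Then $D(q)=\int_0^\theta sq_s(1-q_s)\,ds$, and $qe^{s-\theta}\le q_s\le q$ on this range. Hence
$$\frac{q\theta^2}{2}\ \ge\ D(q)\ \ge\ \frac q3(\theta-1+e^{-\theta})\ \ge\ \frac{q\theta^2}{3(2+\theta)}.$$
This gives $\sqrt{2\lambda}\le\theta\sqrt h\le\sqrt{6\lambda}+3\lambda/\sqrt h$, proving (a).

The probability that $Z=z$ is $e^{-\lambda-\theta(z-h)}$ times the corresponding probability for $\mathrm{Bin}(N,q)$. So $\Pr(Z\ge h+y)\le e^{-\lambda-\theta y}$ for $y\ge0$, and integrating gives (b). By the central limit theorem, $\mathrm{Bin}(N,q)$ lies in $[h-\epsilon\sqrt h,\,h-\epsilon\sqrt h/2]$ with probability bounded away from zero. Together with (a), this gives (c). ◀

A *response* is a random set $S$ of $\ell$ target neurons that is conditionally independent of $(A,G)$ given $X=(X_v)$. The cap is an example. Conditional on $(A,X,S)$, the rows of $G$ outside $A$ keep their original distribution. The in-neighbors of $v$ within $A$ form a uniformly random set of size $X_v$, independently for different $v$. Write $q_v=X_v/k$.

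▶ **Lemma 2** (Normal scores). *Let $S$ be a response, and condition on $(A,X,S)$. Let $a_v$, $v\in S$, be real numbers with $\max|a_v|=o(\sqrt V)$, where $V=\sum_{v\in S}a_v^2q_v(1-q_v)$. Then each of the variables*
$$V^{-1/2}\sum_{v\in S}a_v(G_{uv}-q_v),\qquad u\in A,$$
*has mean zero and variance one, and their empirical distribution converges in probability to the standard normal.*

**Proof.** For distinct $u,u'\in A$, the pairs $(G_{uv},G_{u'v})$ are independent over $v$, with means $q_v$ and covariance $-q_v(1-q_v)/(k-1)$. Any two of the variables therefore have correlation $-1/(k-1)$. By the bivariate Lindeberg theorem they converge to independent standard normals. So the fraction of them below any fixed $z$ has mean $\Phi(z)+o(1)$ and variance $o(1)$. ◀

The next lemma is the source of all our impossibility results. It limits the number of low-scoring stimulus neurons that any decoder can find. For a response $S$, let
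$$\iota=\ln\left[\binom m\ell\Pr(S\mid X)\right],$$
evaluated at the realized $S$ and $X$. We allow the decoder a *hint* $M$, a random variable that may depend arbitrarily on everything, including $A$.

▶ **Lemma 3** (Information budget). *Let $S$ be a response, let the hint $M$ take at most $e^\eta$ values, and let $\Gamma=\Gamma(G,S,M)$ have size $K$. Let $s_u$ be a function of $S$, $M$ and row $u$ of $G$. Suppose that for every fixed value of $(S,M)$, the mean of $e^{s_u}$ over an unconditioned random row is $k/n$. Then with probability at least $1-e^{-k}$,*
$$\sum_{u\in A\cap\Gamma}\Big(s_u+\ln\frac Kk\Big)^-\ \le\ \iota-kL-\sum_{u\in A}s_u+\eta+3k.$$

**Proof.** We may fix the decoder's coins. Let $\mathsf E_0$ denote expectation when $A$, $G$ and $S$ are independent and $S$ is uniform. By the definition of $\iota$, every $F(A,G,S)\ge0$ satisfies $\mathsf E[e^{-\iota}F]\le\mathsf E_0F$.

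Put $f(u)=e^{s_u}+(k/K)\mathbf 1[u\in\Gamma]$, and first substitute a fixed value for the hint. Then $f$ depends only on $(G,S)$. Averaging over $A$ and using $\binom nk\ge e^{kL}$,
$$\mathsf E_0\prod_{u\in A}f(u)\ \le\ e^{-kL}\,\mathsf E_0\prod_{u=1}^n(1+f(u))\ \le\ e^{-kL}\Big(1+\frac kK\Big)^K\,\mathsf E_0\prod_{u=1}^n(1+e^{s_u}).$$
The rows are independent, so the last expectation is $(1+k/n)^n$. The whole expression is thus at most $e^{-kL+2k}$. Summing over the values of the hint gives
$$\mathsf E\Big[e^{-\iota}\prod_{u\in A}f(u)\Big]\le e^{-kL+\eta+2k}.$$
By Markov's inequality, $\sum_{u\in A}\ln f(u)\le\iota-kL+\eta+3k$ with probability at least $1-e^{-k}$. Finally, $\ln f(u)\ge s_u+\mathbf 1[u\in\Gamma]\,(s_u+\ln(K/k))^-$. ◀

We now analyze the echo. Let $q\in(p,2/3]$ satisfy $kq\to\infty$ and $kD(q)\to\infty$. Define
$$\sigma=\theta(q)\sqrt{\ell q(1-q)},\qquad z_u=\frac{Y_u-\ell q}{\sqrt{\ell q(1-q)}},\qquad c_n=\frac{\ell D(q)-L+\ln(K/k)}{\sigma},$$
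and use the score
$$s_u=\theta(q)Y_u-\ell\Lambda(q)-L=\ell D(q)-L+\sigma z_u. \tag{2}$$
This score satisfies the hypothesis of Lemma 3, and $s_u+\ln(K/k)=\sigma(c_n+z_u)$. By Lemma 1(a), $\sigma\to\infty$. Since the rows outside $A$ are unconditioned,
$$\mathsf E\sum_{u\notin A}e^{s_u}\le k. \tag{3}$$

▶ **Lemma 4** (Echo). *Suppose that a response $S$ satisfies, with $h=kq$,*
$$\sum_{v\in S}(X_v-h)=o_P(k\sqrt h),\qquad \sum_{v\in S}|X_v-h|=o_P(kh). \tag{4}$$
*Then the empirical distribution of $(z_u)_{u\in A}$ converges in probability to the standard normal, and both $\frac1k\sum_{u\in A}z_u^+$ and $\frac1k\sum_{u\in A}z_u^-$ converge in probability to $1/\sqrt{2\pi}$. If $c_n\to c\in[-\infty,\infty]$, the echo of $S$ contains at least $(\Phi(c)-o_P(1))k$ neurons of $A$.*

**Proof.** By (4), for $u\in A$ the conditional mean of $Y_u$ is $\ell q+o_P(\sqrt h)$, and its conditional variance is $\ell q(1-q)+o_P(h)$. Lemma 2 with $a_v=1$ gives the normal limit. It also gives $\frac1k\sum_{u\in A}z_u^2=O_P(1)$, so the averages of $z_u^\pm$ converge as well.

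Fix $\epsilon>0$ and let $H=\{u:c_n+z_u\ge\epsilon\}$. Then $|H\cap A|=(\Phi(c-\epsilon)+o_P(1))k$. By (3), $\mathsf E|H\setminus A|\le Ke^{-\epsilon\sigma}=o(K)$. The echo either contains $H$ or is contained in $H$. In the first case it contains $H\cap A$. In the second it contains $K-o_P(K)\ge(1-o_P(1))k$ neurons of $A$. Now let $\epsilon\to0$. ◀

For the rest of this section, $q>p$ is the solution of $kD(q)=L'$. By (1) and Pinsker's inequality, it exists and is at most $2/3$ for large $n$. With $h=kq$ we have $L'\le h\ln(h/pk)\le h\ln h$, so $h\to\infty$.

▶ **Theorem 5.** *Assume (1), and suppose that*
$$\frac{(\ell/k)L'-L+\ln(K/k)}{\sigma}\to c\in[-\infty,\infty].$$
*Then the fraction of $A$ recoverable from $\mathrm{cap}(A)$ with $K$ guesses is $\Phi(c)$. The echo attains it, and a hint of $o(k\sigma)$ bits does not increase it. In particular, for $K=k$ and fixed $\epsilon>0$, the recoverable fraction is*

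1. *$1/2$ in the balanced case;*
2. *$1$ if $\ell L'\ge(1+\epsilon)kL$;*
3. *$0$ if $\ell L'\le(1-\epsilon)kL$.*

**Proof.** Let $S=\mathrm{cap}(A)$ and fix $\delta>0$. By Lemma 1(c), the number of $v$ with $X_v\ge h-\delta\sqrt h$ is binomial with mean $\omega(\ell)$. So WHP every member of $S$ has at least this input. By Lemma 1(b), $\mathsf E\sum_v(X_v-h)^+=o(\ell\sqrt h)$. Since $\delta$ is arbitrary,
$$\sum_{v\in S}|X_v-h|=o_P(k\sqrt h).$$
Thus (4) holds, and Lemma 4 gives the guarantee for the echo.

For the converse, apply Lemma 3 with the score (2). We have $\iota\le\ln\binom m\ell\le\ell L'+\ell$. By Lemma 4, $\sum_{u\in A}z_u=o_P(k)$, so
$$\sum_{u\in A}s_u=\ell L'-kL+o_P(k\sigma).$$
The main terms in Lemma 3 cancel. Dividing by $\sigma$ leaves
$$\sum_{u\in A\cap\Gamma}(c_n+z_u)^-=o_P(k),$$
uniformly over decoders. So all but $o_P(k)$ members of $A\cap\Gamma$ have $z_u>-c_n-\delta$. There are only $(\Phi(c+\delta)+o_P(1))k$ such neurons in $A$. Let $\delta\to0$.

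In the balanced case $c=0$. In the other two cases $c=\pm\infty$, because $\sigma=o(L')$ by Lemma 1(a). ◀

In the balanced case, then, even $ke^{o(\sigma)}$ guesses find only half of the stimulus. The next theorem measures the information that is missing.

▶ **Theorem 6.** *Assume (1) and the balanced case. Let $N$ be the number of $k$-sets $B$ with $\mathrm{cap}(B)=\mathrm{cap}(A)$.*

1. *$\ln N=(1+o_P(1))\,k\sigma/\sqrt{2\pi}$. If $pk/L\to\infty$, this is $(1+o_P(1))\,k\sqrt{L/\pi}$.*
2. *A uniformly random such $B$ has $|A\cap B|=(\frac12+o_P(1))k$.*
3. *The expected fraction of target $k$-sets that are the cap of some stimulus tends to zero.*

**Proof.** Now $s_u=\sigma z_u$. Regard $N$ as a function of $(G,S)$. The law of $(G,S)$ has density $N$ with respect to its law under $\mathsf E_0$. Given $(G,S)$, the stimulus is uniform among the $N$ preimages.

The first fact gives $\mathsf E[N^{-1}\prod_u(1+e^{s_u})]\le e^k$. Hence WHP
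$$\ln N\ge\sigma\sum_{u\in A}z_u^+-2k.$$
For the upper bound put $g(u)=\min(1,e^{s_u})$ and $\Pi=\prod_u(1+g(u))$. The sum of $\prod_{u\in B}g(u)$ over the preimages $B$ is at most $\Pi$. So the second fact gives $\mathsf E[N\prod_{u\in A}g(u)/\Pi]\le1$. By (3), $\ln\Pi=O_P(k)$, and therefore
$$\ln N\le\sigma\sum_{u\in A}z_u^-+O_P(k).$$
By Lemma 4 the two bounds agree. If $pk/L\to\infty$, then $q/p\to1$ and $\sigma^2\sim2kD(q)=2L$. This proves part 1.

For part 2, $B$ is the output of a randomized decoder, so Theorem 5 gives the upper bound. Also $(B,G,S)$ has the same law as $(A,G,S)$. Hence $A$ and $B$ each contain all but $o_P(k)$ members of the set $H$ in the proof of Lemma 4. That set has size $(\Phi(-\epsilon)+o_P(1))k$, and $\epsilon$ is arbitrary.

The expectation in part 3 is $\mathsf E_0\mathbf 1[N\ge1]=\mathsf E[1/N]$, which tends to zero by part 1. ◀

## 4 Reading the Stimulus from an Assembly

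We now add recurrence and plasticity. Throughout this section we take the balanced case and assume, for constants $c_0,C_0>0$, that
$$n^{c_0}\le k\le n^{1-c_0},\qquad pk/\ln n\to\infty,\qquad pk\le(\ln n)^{C_0}. \tag{5}$$
Unless stated otherwise, the decoder knows $G$ but neither $W$ nor the priority order.

Put $\mu=pk$ and $\Delta=\sqrt{2\mu L}=o(\mu)$, so that $\beta^*\mu=(\sqrt2-1)\Delta$. For fixed $a>0$, $i\in\{1,2\}$ and $N\le ik$, Chernoff bounds give
$$\Pr(\mathrm{Bin}(N,p)\ge i\mu+a\Delta)\le e^{-(a^2/i-o(1))L},\qquad \Pr(\mathrm{Bin}(k,p)\le\mu-a\Delta)\le e^{-a^2L}. \tag{6}$$
In particular there is a constant $C$ such that WHP
$$|X_v-\mu|\le C\Delta\quad\text{for all }v. \tag{7}$$

Call a response *symmetric* if its law given $X$ is invariant under the permutations of the target area that preserve $X$. Every $A_t$ is a symmetric response, because $W$ and the priority order are exchangeable and independent of $(A,G)$. For such responses one statistic limits recovery.

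▶ **Lemma 7.** *Let $S$ be a symmetric response of size $\ell=jk$, with $j$ fixed, and let $I=\sum_{v\in S}D(X_v/k)$. Consider a decoder that sees $G$, $S$ and a hint of $O(k)$ bits.*

*(a) If $I\le L+o_P(\sqrt L)$, then $|\Gamma\cap A|\le(\frac12+o_P(1))k$.*

*(b) If $I\le3L/4$ WHP, then $|\Gamma\cap A|=o_P(k)$.*

**Proof.** We first bound $\iota$. Let $n_i$ and $\ell_i$ count the neurons with $X_v=i$ in the target area and in $S$. By symmetry,
$$\Pr(S\mid X)\le\prod_i\binom{n_i}{\ell_i}^{-1}\le\prod_{v\in S}\frac{\ell}{n_{X_v}}.$$
Let $\rho_i=\Pr(X_v=i)$. WHP every nonzero $n_i$ is at least $n\rho_i/(24\ln n)$. This is trivial when $n\rho_i\le24\ln n$, and otherwise follows from a Chernoff bound and a union bound. Stirling's formula gives $\rho_i\ge e^{-kD(i/k)}/\sqrt{8i}$ for $0<i<k$. Using (5), (7) and $\binom n\ell\le(en/\ell)^\ell$, we get WHP
$$\iota\le kI+O(k\ln\ln n).$$

Add the values $(X_v)_{v\in S}$ to the hint, replacing them all by $\lceil\mu\rceil$ if (7) fails. The hint now has $\eta=O(k\ln\ln n)$. Use these values to define
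$$s_u=\sum_{v\in S}\big(\theta(q_v)G_{uv}-\Lambda(q_v)\big)-L.$$
This score satisfies the hypothesis of Lemma 3. Under (7), $\sum_{u\in A}s_u=k(I-L)$ exactly. So WHP
$$\sum_{u\in A\cap\Gamma}s_u^-=O(k\ln\ln n)=o(k\sqrt L).$$
For any fixed $\epsilon>0$, all but $o_P(k)$ members of $A\cap\Gamma$ therefore have $s_u>-\epsilon\sqrt L$. It remains to count the members of $A$ with such a score.

Given $(A,X,S)$, the score of $u\in A$ has mean $I-L$ and variance $V=\sum_{v\in S}\theta(q_v)^2q_v(1-q_v)$. Under (7), $q_v/p\to1$ uniformly, so $\max|\theta(q_v)|=o(1)$ and $V=(2+o(1))I$.

If $I\le3L/4$, Chebyshev's inequality shows that the expected fraction with $s_u>-\epsilon\sqrt L$ is $O(1/L)$. If $3L/4<I\le L+\epsilon\sqrt L$, then $V\ge L$, and Lemma 2 bounds the fraction by $\Phi(2\epsilon)+o_P(1)$. Both claims follow. ◀

▶ **Theorem 8** (Any Plasticity). *Assume (5). For every $\beta=\beta(n)\ge0$ and every time $t=t(n)\ge1$, no decoder recovers more than a fraction $\frac12+o_P(1)$ of the stimulus from $G$ and $A_t$.*

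**Proof.** The Chernoff bound gives $\Pr(kD(X_v/k)\ge y)\le2e^{-y}$. Hence $\mathsf E\sum_v(kD(X_v/k)-L)^+\le2ne^{-L}=2k$. Since $|A_t|=k$, this implies $I\le L+O_P(1)$. Apply Lemma 7(a). ◀

For each $n$ there are finitely many realizations, so $t(n)$ can be taken large enough that every convergent run has converged. The theorem therefore covers the final assembly.

To obtain exact answers we must follow the dynamics. From now on $q>p$ solves $2kD(q)=L$. Then
$$h=kq=\mu+(2^{-1/2}+o(1))\Delta,\qquad \theta(q)\sqrt h\sim\sqrt L.$$
Write $W(B,v)=\sum_{u\in B}W_{uv}$.

▶ **Lemma 9** (Thresholds). *Fix $\epsilon>0$. WHP every $v\in A_1$ has $X_v\ge\mu+(1-\epsilon)\Delta$, and for all $t\ge2$, every member of $A_t$ has input at least*
$$2h-\epsilon\sqrt h=2\mu+(\sqrt2+o(1))\Delta.$$

**Proof.** The first claim follows from the start of the proof of Theorem 5, where the threshold is $\mu+(1+o(1))\Delta$ under (5).

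For the second, fix a set $B$ of $k$ target neurons. By Lemma 1(c) with $N=2k$, the number of $v$ with $X_v+W(B,v)\ge2h-\epsilon\sqrt h$ is binomial with mean at least $ke^{\Omega(\sqrt L)}$. It falls below $k$ with probability at most $\exp(-ke^{\Omega(\sqrt L)})$. A union bound covers all of the at most $e^{k(L+1)}$ sets $B$. Plasticity only increases inputs. ◀

We say that *few* neurons have a property if at most $kn^{-\gamma}$ do, for some constant $\gamma>0$. An event concerning one neuron is *rare* if its probability is at most $e^{-(1+\gamma)L}$, for some constant $\gamma>0$. By Markov's inequality, WHP a rare event happens to few neurons.

To handle dependence, we *clamp* a neuron $v$ to a set $J$ of times. This means that $v$ is put in the cap exactly at the times in $J$, and the other places are filled by the usual rule. The resulting caps $B_1,B_2,\dots$ are independent of the synapses into $v$. If the true firing times of $v$ before $t$ are those in $J$, then by induction $A_r=B_r$ for all $r<t$.

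▶ **Theorem 10** (High Plasticity). *Assume (5), fix $\epsilon>0$ and $T$, and let $\beta\ge(1+\epsilon)\beta^*$. The fraction recoverable from $A_1,\dots,A_T$ is $1/2$, even if the decoder also knows $W$ and the priority order. The echo of any one of these caps attains it. If $\beta\ge13\sqrt{\ln n/(pk)}$, the same holds for the entire infinite sequence of caps.*

**Proof.** Choose $\delta\in(0,1)$ with $\beta\mu\ge(\sqrt2-1+3\delta)\Delta$. We show by induction on $t\le T$ that WHP $A_t\setminus A_1$ has few members. Let $t\ge2$, and consider the level $\tau=2\mu+(\sqrt2+\delta)\Delta$.

A neuron that has not yet fired has input $X_v+W(B_{t-1},v)$, with $v$ clamped to $J=\emptyset$. This variable is $\mathrm{Bin}(2k,p)$, so by (6) reaching $\tau$ is rare. By induction, few neurons outside $A_1$ have fired before. So few neurons outside $A_1$ reach $\tau$.

By Lemma 9, every $v\in A_1$ has $X_v\ge\mu+(1-\delta^2/4)\Delta$. Its input is at least
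$$(1+\beta)X_v+W(A_{t-1},v)\ \ge\ \mu+(\sqrt2+2\delta)\Delta+W(A_{t-1},v).$$
It misses $\tau$ only if $W(A_{t-1},v)<\mu-\delta\Delta$. Clamp $v$ to each of its at most $2^t$ possible histories. By (6), these bounds on $X_v$ and $W(A_{t-1},v)$ hold together with probability at most
$$2^t\exp\big(-((1-\delta^2/4)^2+\delta^2-o(1))L\big),$$
so this event is rare. Thus few members of $A_1$ miss $\tau$.

The cap $A_t$ either contains all neurons that reach $\tau$ or consists only of such neurons. In both cases it differs from $A_1$ in few neurons, which completes the induction.

By (7), each $A_t$ inherits condition (4) from $A_1$, with the parameters of Theorem 5. So its echo recovers one half. Conversely, fix $W$ and the priority order. WHP all $T$ caps can be described by $A_1$ and a hint of $O(kn^{-\gamma}\ln n)=o(k)$ bits. Theorem 5 then gives the upper bound.

For the last claim let $d=3\sqrt{\mu\ln n}$. WHP all $X_v$ and all $W(A_1,v)$ lie within $d$ of $\mu$. Since $\beta(\mu-d)>4d$, every member of $A_1$ beats every other neuron at step two. Afterwards only their weights grow, so $A_t=A_1$ for all $t$. ◀

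Below the threshold, the early caps are almost disjoint. Each winner owes about half of its excess input to the stimulus and the other half to the previous cap. As the proof shows, each cap then contributes about $L/2$ to $I$, half as much as the first cap does.

▶ **Theorem 11** (Low Plasticity). *Assume (5), fix $\epsilon>0$, and let $0\le\beta\le(1-\epsilon)\beta^*$. Fix times $2\le t_1<\dots<t_j$. The fraction recoverable from $G$ and $A_{t_1},\dots,A_{t_j}$ is $0$ for $j=1$, is $1/2$ for $j=2$, and is $1$ for $j\ge3$.*

**Proof.** Choose $\delta\in(0,1)$ with $\beta\mu\le(\sqrt2-1-3\delta)\Delta$.

We use the following fact twice. Let $X,Z$ be independent $\mathrm{Bin}(k,p)$ variables. Given $X+Z=y$, the variable $X$ is hypergeometric, with mean $y/2$ and variance at most $y/4$. Hoeffding's bound [7] states that it exceeds $y/2+d$ with probability at most $e^{-2d^2/y}$. Hence, for large $n$,
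$$\Pr(X>\mu+0.9\Delta\mid X+Z=y)\le e^{-0.04L}\qquad\text{if }y\le2\mu+1.5\Delta. \tag{8}$$

*Step 1: for each fixed $t$, WHP few neurons fire twice by time $t$.* We use induction on $t$, and assume the conclusions of (7) and Lemma 9. Suppose that $v$ fires first at time $r$ and next at time $t$. Clamp it to $J=\{r\}$. By (7), $\beta X_v\le(\sqrt2-1-3\delta+o(1))\Delta$.

If $r=1$, no recurrent synapse into $v$ has been strengthened. Firing twice requires
$$X_v\ge\mu+(1-\delta^2/4)\Delta,\qquad X_v+W(B_{t-1},v)\ge2\mu+(1+2\delta)\Delta.$$
So either $X_v\ge\mu+(1+\delta)\Delta$, or the first inequality holds together with $W(B_{t-1},v)\ge\mu+\delta\Delta$. Both events are rare by (6).

If $r\ge2$, by induction we may restrict to the event that $|B_{r-1}\cap B_{t-1}|\le kn^{-\gamma}$. This event depends only on the clamped process. On it, $v$ has $i$ or more synapses from the intersection with probability at most $(\mu n^{-\gamma})^i$, which is rare for a large constant $i$. Otherwise the intersection contributes $O(1)$ to the input of $v$.

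Put $Z=W(B_{r-1},v)$ and $Z'=W(B_{t-1}\setminus B_{r-1},v)$. Given the clamped process, $X_v$, $Z$ and $Z'$ are independent. Firing twice requires
$$X_v+Z\ge2\mu+(\sqrt2-o(1))\Delta,\qquad X_v+Z'\ge2\mu+\Delta.$$
The first inequality has probability at most $e^{-(1-o(1))L}$, and $X_v+Z>2\mu+1.5\Delta$ is rare. The second forces $X_v>\mu+0.9\Delta$ or $Z'\ge\mu+0.1\Delta$. By (8) and (6), this costs a further factor $e^{-\Omega(L)}$. So firing twice is rare, which completes Step 1.

*Step 2: for each fixed $t\ge2$,*
$$\sum_{v\in A_t}(X_v-h)=o_P(k\sqrt h),\qquad\sum_{v\in A_t}(X_v-h)^2=o_P(kh\sqrt L). \tag{9}$$
Let $R=A_1\cup\dots\cup A_{t-1}$. A neuron $v\notin R$ has input $U_v=X_v+W(A_{t-1},v)$ at time $t$. Let $F$ consist of the $v\in A_t\setminus R$ with $U_v\le2\mu+1.5\Delta$. By Step 1, clamping and (6), WHP $F$ contains all but few members of $A_t$. By (5) and (7), it suffices to prove (9) for $F$.

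Clamping to $J=\emptyset$ and Lemma 1(b) give $\mathsf E\sum_{v\notin R}(U_v-2h)^+=o(k\sqrt h)$. With Lemma 9, this yields
$$\sum_{v\in F}|U_v-2h|=o_P(k\sqrt h),\qquad\sum_{v\in F}(U_v-2h)^2=o_P(kh\sqrt L). \tag{10}$$
The second estimate follows from the first, since WHP each $|U_v-2h|$ is $O(\Delta)=O(\sqrt{hL})$.

It remains to see how $U_v$ splits between its two sources. Reveal the priority order, the set $R$, and all synapses into $R$. This determines $A_1,\dots,A_{t-1}$ and the inputs of their members. All it says about a neuron $v\notin R$ is that, at each time $r<t$, it lost to the weakest member of $A_r$. Call this event $E_v$. It concerns only the synapses into $v$.

Next reveal every $U_v$ for $v\notin R$, which determines $F$. The incoming synapses of different neurons $v\notin R$ remain independent. Those of $v$ have their original law conditioned on $U_v$ and $E_v$.

WHP the revealed caps satisfy Lemma 9, and any two of them share few neurons. Then, for $v\in F$, the event $E_v$ can fail only in one of three ways:

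- $X_v>\mu+0.9\Delta$;
- $W(A_{r-1}\setminus A_{t-1},v)\ge\mu+0.1\Delta$ for some $2\le r<t$;
- $W(A_{r-1}\cap A_{t-1},v)>0$ for some $2\le r<t$.

Under the original law conditioned on $U_v$ alone, each has probability $n^{-\Omega(1)}$. For the first, use (8). The second is independent of $U_v$, so (6) applies. The third has probability at most $\sum_rU_v|A_{r-1}\cap A_{t-1}|/(2k)$.

Since $0\le X_v\le U_v$ and $U_v$ is polylogarithmic, conditioning also on $E_v$ changes the first two moments of $X_v-U_v/2$ by $o(1)$. These variables, for $v\in F$, are thus conditionally independent, with means $o(1)$ and second moments $O(h)$. Their sum is $o_P(k\sqrt h)$, and the sum of their squares is $O_P(kh)$. Combining this with (10) proves (9).

*Step 3: decoding.* Let $S$ be the union of the $j$ observed caps, padded to size $\ell=jk$ with uniformly random other neurons. This is a symmetric response, which the decoder can form itself. By Step 1, few neurons are repeated or added, so (9) holds with $S$ in place of $A_t$.

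By (7) and (9), $S$ satisfies (4). Here $\ell D(q)=jL/2$ and $\sigma=\Theta(\sqrt L)$, so $c_n=(j/2-1)L/\sigma$. By Lemma 4, the echo of $S$ recovers at least a fraction $\frac12-o_P(1)$ when $j=2$, and $1-o_P(1)$ when $j\ge3$.

For the upper bounds, the individual caps are determined by $S$ and a hint of $O(k)$ bits. For $0\le a\le1$, the difference $D(a)-D(q)-\theta(q)(a-q)$ is the relative entropy of Bernoulli($a$) with respect to Bernoulli($q$). It is at most $(a-q)^2/(q(1-q))$. So by (9),
$$I\ \le\ \frac{jL}2+\frac{\theta(q)}k\sum_{v\in S}(X_v-h)+\frac{\sum_{v\in S}(X_v-h)^2}{kh(1-q)}\ =\ \frac{jL}2+o_P(\sqrt L).$$
Lemma 7(b) settles $j=1$, and Lemma 7(a) settles $j=2$. ◀

## 5 Discussion and open questions

Between areas with equal parameters, projection and cap keeps half of the stimulus in a form that one backward step can read, and the other half cannot be read at all. A cap larger by any constant factor makes almost the whole stimulus readable. Whether a projection is a faithful copy therefore depends sharply on the relative sizes of the two representations.

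These results are asymptotic, and the error terms decay with $\ln(n/k)$, which is modest in real brains. The echo also uses the transpose of the afferent wiring, which we do not claim the brain possesses. The impossibility results apply to every reader with the stated information. We close with some questions that our proofs leave open.

1. **Known recurrent wiring.** At low plasticity, how much does one cap $A_t$ reveal to a decoder that also knows $W$? Our symmetry argument does not apply, and there may be a gap between efficient and unrestricted decoders.
2. **Late times.** Theorem 11 concerns fixed times, before the process has converged. For the final assembly at low plasticity we prove only the upper bound of one half. Is the true value zero?
3. **Chains.** If a cap is projected onward to a third area with the same parameters, what does the second cap reveal about the original stimulus?
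4. **Finding a preimage.** A typical cap has exponentially many preimages. Can any one of them be found in polynomial time?
5. **Learning the echo.** Can Hebbian plasticity on an independent backward projection learn to decode new stimuli as well as the echo does?
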